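# A Sharp Gain Threshold for Horizon-Uniform Selection in Lifted System Identification with Linear Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting a trajectory with free per-step corrections yields a fit loss that satisfies a Polyak–Łojasiewicz (PL) inequality uniformly in the horizon $N$, for any bound on the one-step gain. The parameters, however, are identified only once the corrections are penalized. For linear outputs, we determine how far the inequality extends to the penalized loss. Two scalar Riccati recursions, built from the gain bound, the output matrix and the penalty weight, have limits $P_\star$ and $R_\star$. If $P_\star<R_\star$, every uniformly smooth and uniformly excited model within the bound satisfies the inequality on noiseless records, for all lifted variables and all parameters and initial states near the truth. Neither the constant nor the neighborhood depends on $N$. If $P_\star>R_\star$, an autonomous model of the same class has spurious local minimizers with parameter error $O(1/N)$. For a Jacobian norm bound and a scalar weight, the critical gain has a closed form. Under partial observation it is below one and tends to $1/\sqrt2$ as the weight vanishes, so contraction is not sufficient. For every gain in $(1/\sqrt2,1)$, we also construct a time-varying model whose simulation error is a convex quadratic. On this model, fit followed by continuation at small weights, started from a small Gaussian perturbation of the true lifted variables, misses the truth with probability $1-e^{-\Omega(N)}$.

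## 1 Introduction

A model intended for simulation or control must reproduce a measured record when run on its own. Fitting it by this criterion becomes harder as the record grows, since the smoothness constants of the simulation error can increase exponentially when the dynamics are not contractive [2]. The classical remedy is to treat intermediate states as unknowns, as in multiple shooting [3] and weak-constraint variational data assimilation [4].

Donati and Lagoa [1] recently gave this remedy a horizon-uniform analysis. They add a free correction $d_k$ to every step and prove that the resulting fit loss satisfies a PL inequality with a constant independent of $N$, however large the bound on the one-step Jacobian. An exact fit leaves the parameter undetermined, so they select among exact fits with a penalty $\gamma\|d\|^2$ and decrease $\gamma$ by continuation. Their convergence guarantee for this second phase holds on a ball, in all the variables, of radius proportional to $\gamma$. They also exhibit a spurious minimizer, caused by a fold in the parameterization far from the true parameter. This leaves open whether the lifted states create obstacles of their own when the parameter is already approximately known.

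Earlier work gives sufficient conditions for related costs to be benign. Gonzalez et al. [5] prove a horizon-uniform PL inequality for the consistency term alone when the dynamics are known and contracting. Whiteley, Jones and Domanski [6] treat trajectory estimation on long horizons under a condition that implies strong convexity. Cox [7] proves uniqueness results in strong-constraint assimilation for short windows or tight priors. Bröcker [8] studies uniqueness of the global minimizer, and Ye et al. [9] follow local minimizers numerically as the model-error weight varies. To our knowledge, no sharp condition for the absence of spurious minimizers on long horizons has been given.

This paper provides one for linear outputs. It compares the cheapest way to move the lifted trajectory off the truth with the most expensive way to continue it afterwards. When the first cost is larger, the penalized loss of every uniformly smooth and uniformly excited model satisfies a horizon-uniform PL inequality on noiseless records. The parameter and initial state must lie in a fixed neighborhood of the truth, but the lifted variables are unrestricted. When the second cost is larger, this fails for an autonomous model of the same dimension, on every such neighborhood. The case of equality is not decided.

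If the Jacobian norm is at most $\bar a$ and some, but not all, state coordinates are measured, the condition reads

$$
\bar a^{\,2}<\left(1+\sqrt{\frac{1+\gamma}{1+3\gamma}}\right)^{-1}.
$$

Exact linear measurements can therefore destroy the inequality of [5] for contracting dynamics. Moreover, decreasing $\gamma$ shrinks the range of safe gains.

The proof of sufficiency is a scaled small-gain argument in the spirit of [10], localized in time by exponential weights as in [6]. Scaled small-gain tests are known to be exact for independent time-varying operator perturbations [11]. Here the two perturbations are a chord and a transposed tangent of one memoryless map, and necessity requires an explicit construction.

**Outline.** Section 2 formulates the problem and Section 3 computes the threshold. Section 4 proves the PL inequality below it, together with convergence and robustness bounds. Section 5 gives the matching counterexamples and their effect on continuation. Sections 6 and 7 contain examples and conclusions.

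**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_W^2=x^\top Wx$. Jacobians are written $\partial f$. A local minimizer is *spurious* if it is not global, and *nondegenerate* if its Hessian is positive definite. The letter $K$ denotes constants independent of $N$, which may change within a proof. Appendix A lists the main symbols.

## 2 Problem formulation

Consider the model

$$
x_k=f_k(x_{k-1},\theta),\qquad y_k=Cx_k,\qquad k=1,\dots,N,
$$

with $x_k\in\mathbb R^{n_x}$ and $C\ne0$. The index of $f_k$ accounts for a known input. The model is *autonomous*, as in [1], if $f_k$ does not depend on $k$. The simulation error $L_{\rm sim}(\theta,x_0)$ is the sum of the squared output errors of the free run.

The record is generated by a true configuration $w^\star=(\theta^\star,x_0^\star,z^\star,d^\star)$:

$$
z_0^\star=x_0^\star,\qquad z_k^\star=f_k(z_{k-1}^\star,\theta^\star)+d_k^\star,\qquad y_k=Cz_k^\star .
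$$

It is *noiseless* if $d^\star=0$.

### 2.1 The penalized lifted loss

For $w=(\theta,x_0,z,d)$, set $z_0=x_0$ and

$$
r_k=z_k-f_k(z_{k-1},\theta),\qquad \delta_k=z_k-z_k^\star,\qquad \vartheta=\theta-\theta^\star .
$$

For a weight matrix $\Gamma\succ0$, the penalized loss is

$$
L_\Gamma(w)=\sum_{k=1}^N\Big(\|r_k-d_k\|^2+\|y_k-Cz_k\|^2+\|d_k\|_\Gamma^2\Big).
$$

The choice $\Gamma=\gamma I$ gives the loss $L_\gamma$ of [1], and $\gamma=0$ gives its fit loss $L_0$. Completing the square in $d$ yields

$$
L_\Gamma=F+\sum_{k=1}^N\|d_k-\hat d_k\|_{I+\Gamma}^2,\qquad
F=\sum_{k=1}^N\big(\|r_k\|_W^2+\|C\delta_k\|^2\big), \tag{1}
$$

where $\hat d_k=(I+\Gamma)^{-1}r_k$ and $W=I-(I+\Gamma)^{-1}$. Stationary points and nondegenerate minimizers of $L_\Gamma$ thus correspond to those of $F$. Every $W$ with $0\prec W\prec I$ arises from some $\Gamma$. We write $\lambda=\lambda_{\min}(W)$, so that a scalar weight gives $W=\lambda I$ with $\lambda=\gamma/(1+\gamma)$.

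### 2.2 The model class

**Assumption 1 (One-step bounds).** There are an invertible matrix $D$ and a constant $M$ such that, for every $k$, on the set $\{(x,\theta):\|\theta-\theta^\star\|\le1\}$, the Jacobian $\partial f_k$ is bounded by $M$ and $M$-Lipschitz, and

$$
\|\partial_xf_k(x,\theta)\,v\|\le\|Dv\|\qquad\text{for all }v .
$$

The Jacobian bound of [1] corresponds to $D=\bar aI$. A general $D$ allows different gains in measured and unmeasured directions.

Since $\theta$ acts at every step, we measure a deviation $\Delta=(\vartheta,\delta_0,\dots,\delta_N)$ by

$$
\|\Delta\|_N^2=N\|\vartheta\|^2+\sum_{k=0}^N\|\delta_k\|^2 .
$$

**Assumption 2 (Uniform excitation).** Let $A_k^\star$ and $B_k^\star$ be the state and parameter Jacobians of $f_k$ at $(z_{k-1}^\star,\theta^\star)$. There is $\rho>0$ such that, for all horizons considered and all $\Delta$,

$$
\sum_{k=1}^N\Big(\|\delta_k-A_k^\star\delta_{k-1}-B_k^\star\vartheta\|^2+\|C\delta_k\|^2\Big)\ge\rho\|\Delta\|_N^2 . \tag{2}
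$$

This is a horizon-uniform form of the rank condition in [1, Assumption 5]. It concerns only the linearization at the truth.

No gain bound can make selection global in $\theta$. Indeed, a map $f_k(x,\theta)=\psi(\theta)$ has zero gain and can encode an arbitrary nonlinear regression. To isolate the effect of lifting, we work on the *cylinders*

$$
\mathcal C_\varepsilon=\{w:\|\theta-\theta^\star\|\le\varepsilon,\ \|x_0-x_0^\star\|\le\varepsilon\},
$$

in which $z$ and $d$ are free. Two questions arise.

- **(Q1)** For which $(D,C,\Gamma)$ do Assumptions 1 and 2 imply, on noiseless records, the PL inequality $\frac12\|\nabla L_\Gamma\|^2\ge\mu L_\Gamma$ on $\mathcal C_\varepsilon$, with $\mu,\varepsilon>0$ independent of $N$?
- **(Q2)** When they do not, can the failure affect the two-phase estimator of [1]?

## 3 The critical gain

Suppose that the model predicts a deviation $u$ from the true state and the lifted state has deviation $x$. That step contributes

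$$
E(x,u)=\|x-u\|_W^2+\|Cx\|^2
$$

to $F$. For $\sigma\ge0$, define

$$
\mathcal P(\sigma)=\max_{\|u\|=1}\min_x\big\{E(x,u)+\sigma\|Dx\|^2\big\},\qquad
\mathcal R(\sigma)=\min_{\|Dx\|=1}\min_u\big\{E(x,u)+\sigma\|u\|^2\big\}.
$$

These are worst-case Riccati maps. The first propagates the largest cost of continuing from a unit deviation, and the second the smallest cost of creating one. Their iterates are

$$
P_0=0,\quad P_{j+1}=\mathcal P(P_j),\qquad R_1=\min_{\|Dx\|=1}E(x,0),\quad R_{j+1}=\mathcal R(R_j).
$$

**Lemma 1 (Riccati limits).** The numbers $P_j,R_j$, $j\ge1$, are positive and converge to limits $P_\star>0$ and $R_\star\ge0$. For $\sigma>0$, $\mathcal P(\sigma)-\sigma$ has the sign of $P_\star-\sigma$, and $\mathcal R(\sigma)-\sigma$ has the sign of $R_\star-\sigma$.

*Proof.* Both maps are continuous, nondecreasing and positive for $\sigma>0$, and $\mathcal P(0)>0$ because $C\neq0$. The choices $x=0$ and $u=0$ give $\mathcal P\le\|W\|$ and $\mathcal R\le R_1$, respectively. Hence $P_j$ increases and $R_j$ decreases, each to a fixed point.

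For $\sigma>0$, $E$ is positive at the inner minimizer in either definition. Otherwise $x=u\ne0$ and $\nabla E=0$, while the $\sigma$-term has a nonzero gradient in the inner variable. Consequently $\mathcal P(\sigma)/\sigma$ and $\mathcal R(\sigma)/\sigma$ are strictly decreasing. This gives the signs when the limit is positive. If $R_\star=0$, use $\mathcal R(R_j)/R_j\le1$ at some $R_j<\sigma$. ∎

**Definition 1 (Criticality).** The triple $(D,C,\Gamma)$ is *subcritical* if $P_\star<R_\star$ and *supercritical* if $P_\star>R_\star$.

In the setting of [1], the comparison is explicit.

**Proposition 1 (Closed form).** Let $D=\bar aI$ with $\bar a>0$, let $\Gamma=\gamma I$, and let $q_-\le q_+$ be the extreme eigenvalues of $C^\top C/\lambda$. Then $R_\star-P_\star$ has the sign of $a_\star-\bar a$, where

$$
a_\star=\sqrt{\frac1{1+\kappa}+\frac{q_-}{\kappa}},\qquad \kappa=\sqrt{\frac{q_-+q_+}{2+q_-+q_+}} . \tag{3}
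$$

*Proof.* Diagonalizing $C^\top C$ gives

$$
\mathcal R(\lambda\kappa)=\frac{\lambda}{\bar a^2}\Big(q_-+\frac\kappa{1+\kappa}\Big)=\lambda\kappa\frac{a_\star^2}{\bar a^2},\qquad
\mathcal P(\lambda\kappa)=\frac{\lambda X}{1+X},\quad X=q_++\kappa\bar a^2 .
$$

Since $q_-+q_+=2\kappa^2/(1-\kappa^2)$, we have $X=\kappa/(1-\kappa)+\kappa(\bar a^2-a_\star^2)$. By Lemma 1, both $R_\star-\lambda\kappa$ and $\lambda\kappa-P_\star$ have the sign of $a_\star-\bar a$. ∎

If $\ker C\ne\{0\}$, then $q_-=0$. In that case $a_\star<1$, and $a_\star$ decreases to $1/\sqrt2$ as $\gamma\downarrow0$. For a general $D$, the effect of tuning the weight is governed by the *hidden gain*

$$
a_{\rm h}=\max\{\|Dx\|:x\in\ker C,\ \|x\|\le1\}.
$$

**Proposition 2 (Choice of the weight).**

1. For $\Gamma=\gamma I$ and all sufficiently small $\gamma>0$, the triple is subcritical if $a_{\rm h}<1/\sqrt2$ and supercritical if $a_{\rm h}>1/\sqrt2$.
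2. If $a_{\rm h}<1$, some $\Gamma\succ0$ makes the triple subcritical. If $a_{\rm h}\ge1$, it is supercritical for every $\Gamma\succ0$.

*Proof.* See Appendix B.1. ∎

The weight constructed in part 2 penalizes corrections in measured directions much less than corrections in unmeasured ones.

## 4 Optimization geometry below the threshold

The stationarity equations of $F$ propagate state errors forward and multipliers backward. Subcriticality makes one step of this two-way propagation a contraction.

**Lemma 2 (One-step contraction).** Let $P_\star<\sigma<R_\star$. There is $\tau\in(0,1)$ such that the relations

$$
\sigma\pi=W(x-u),\qquad \sigma\pi+C^\top Cx=\sigma D^\top p
$$

imply $\|(\pi,Dx)\|\le\tau\|(u,p)\|$.

*Proof.* With $Z=(W+C^\top C)^{-1}$, the relations give $x=Z(Wu+\sigma D^\top p)$. Thus $(\pi,Dx)=Y(u,p)$, where

$$
Y=\begin{bmatrix}(WZW-W)/\sigma& WZD^\top\\ DZW&\sigma DZD^\top\end{bmatrix}
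$$

is symmetric. Completing the square shows that

$$
(u,p)^\top Y(u,p)=\max_{x'}\big\{2\langle p,Dx'\rangle-E(x',u)/\sigma\big\}. \tag{4}
$$

Let $(u,p)\neq0$. Since $\mathcal R(\sigma)>\sigma$, we have $E(x',u)/\sigma>\|Dx'\|^2-\|u\|^2$ whenever $(x',u)\ne0$. The maximand in (4) is therefore less than $\|u\|^2+\|p\|^2$. The same is true when $(x',u)=0$, so $Y\prec I$.

Since $\mathcal P(\sigma)<\sigma$, for $u\ne0$ some $x'$ satisfies $E(x',u)/\sigma+\|Dx'\|^2<\|u\|^2$. At this $x'$ the maximand exceeds $-\|u\|^2-\|p\|^2$. For $u=0$, the choice $x'=0$ does the same. Hence $Y\succ-I$, and $\|Y\|<1$. ∎

Summing this inequality with exponential weights shows that a lifted state can be far from the truth only near a large gradient or a large mismatch. At the remaining times, Assumption 2 controls the loss.

**Theorem 1 (Horizon-uniform PL for the penalized loss).** Let $(D,C,\Gamma)$ be subcritical and let Assumptions 1 and 2 hold. There are $\varepsilon\in(0,1]$ and $K$, depending only on $(D,C,\Gamma,M,\rho)$, such that

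$$
L_\Gamma(w)+\lambda\|\Delta\|_N^2\le\frac K\lambda\|\nabla L_\Gamma(w)+\nu\|^2+K\lambda\|d^\star\|^2 \tag{5}
$$

for every $w\in\mathcal C_\varepsilon$ and every $\nu$ in the normal cone of $\mathcal C_\varepsilon$ at $w$. In particular, on noiseless records, $L_\Gamma$ satisfies the PL inequality on $\mathcal C_\varepsilon$ with $\mu=\lambda/(2K)$.

If $a_{\rm h}<1/\sqrt2$, the same $\varepsilon$ and $K$ serve for all sufficiently small scalar weights.

*Proof.* See Appendix B.2. ∎

In the last case, the region shrinks with neither the horizon nor the weight, in contrast with the ball of [1, Lemma 2]. The normal vector in (5) also excludes spurious constrained stationary points on the boundary. The standard descent argument [12] then applies from every start.

**Corollary 1 (Convergence and robustness).** Under the hypotheses of Theorem 1, the following hold.

1. On a noiseless record, projected gradient descent on $\mathcal C_\varepsilon$ converges to $w^\star$ from every $w^0\in\mathcal C_\varepsilon$, for every step $\eta>0$ below a bound depending on $N$ and $w^0$. Moreover,
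$$
L_\Gamma(w^i)\le\big(1+\lambda\eta/(8K)\big)^{-i}L_\Gamma(w^0).
$$
2. For any $d^\star$, every constrained stationary point of $L_\Gamma$ on $\mathcal C_\varepsilon$ satisfies $\|\theta-\theta^\star\|\le\sqrt{K/N}\,\|d^\star\|$.

*Proof.* Part 2 is (5) with $\nu=-\nabla L_\Gamma(w)$.

For part 1, the initial sublevel set in $\mathcal C_\varepsilon$ is compact, because bounds on $d$ and $r$ bound $z$ recursively. Take $\eta$ so small that $\nabla L_\Gamma$ is $\eta^{-1}$-Lipschitz on a bounded convex subset of $\mathcal C_\varepsilon$ containing this set and its image under one step. Each step $w\mapsto w^+$ then decreases the loss by at least $\|w^+-w\|^2/(2\eta)$.

The vector $\nu=(w-w^+)/\eta-\nabla L_\Gamma(w)$ is normal at $w^+$, and $\|\nabla L_\Gamma(w^+)+\nu\|\le2\|w^+-w\|/\eta$. Thus (5) gives

$$
L_\Gamma(w^+)+\lambda\|\Delta^+\|_N^2\le\frac{8K}{\lambda\eta}\big(L_\Gamma(w)-L_\Gamma(w^+)\big).
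$$

This yields the rate, and hence $\Delta\to0$ and $d\to0$. ∎

Within the subcritical class and on the cylinder, part 2 supplies the horizon-uniform robustness bound without contraction asked for in [1].

## 5 Contraction does not ensure selection

This section shows that Theorem 1 fails for every supercritical triple. The construction moves the lifted trajectory off the truth along the cheapest directions, passes it through one fold, and continues along the most expensive directions.

### 5.1 A cell with two minimizers

For $0<\beta<1/4$, let $\phi$ be the convolution of

$$
t\mapsto\min\{t,\ \beta+|t-2+\beta|\}
$$

with a smooth, even probability density supported in $[-\beta,\beta]$. Then $|\phi'|\le1$, $\phi''$ is bounded, and $\phi\ge0$ on $[0,\infty)$. The function has a *rising branch* and a *falling branch*:

$$
\phi(t)=t\quad(t<1-\beta),\qquad \phi(t)=2-t\quad(1+\beta<t<2-2\beta).
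$$

A *cell* of length $m$, with a fold at $\ell<m$, is a list of maps

$$
\begin{aligned}
h_1&\equiv0,\\
h_{j+1}(x,\theta)&=v_{j+1}\langle b_j,Dx\rangle\qquad(1\le j<m,\ j\ne\ell),\\
h_{\ell+1}(x,\theta)&=v_{\ell+1}\big(\phi(\langle b_\ell,Dx\rangle)+\theta\big),
\end{aligned}
$$

where the $v_j$ and $b_j$ are unit vectors. Each map obeys the gain bound of Assumption 1. On the zero record, the cost of the cell is $\sum_{j=1}^mE(z_j,h_j(z_{j-1},\theta))$.

Fix $\theta$ and $t=\langle b_\ell,Dz_\ell\rangle$. The cost is then a strictly convex quadratic in the remaining variables, and the parts before and after the fold decouple. By homogeneity, its minimum has the form

$$
Rt^2+P(\phi(t)+\theta)^2, \tag{6}
$$

with $R$ and $P$ independent of $\beta$.

**Lemma 3 (Extremal cells).** For every $\ell\ge1$, some cell of length $2\ell$ has $R=R_\ell$ and $P=P_\ell$.

*Proof.* See Appendix B.3. ∎

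Let $H=PR/(P+R)$. Extending each branch of $\phi$ affinely, the minimizers and minima of (6) are

$$
\begin{array}{lll}
\text{rising:}& t=-\dfrac{P\theta}{P+R},& \text{value } H\theta^2,\\[2mm]
\text{falling:}& t=\dfrac{P(2+\theta)}{P+R},& \text{value } H(2+\theta)^2 .
\end{array} \tag{7}
$$

If $0<R<P$, then $2P/(P+R)\in(1,2)$. For small $\beta$, there is then $\theta_0\in(0,1)$ such that both minimizers lie on their own branches whenever $|\theta|\le\theta_0$.

### 5.2 Sharpness of the threshold

**Theorem 2 (Spurious minimizers above the threshold).** Let $(D,C,\Gamma)$ be supercritical. There are two $C^\infty$ models with the given state dimension and output matrix, each affine in a scalar parameter, with the following properties on their noiseless records. Both satisfy Assumption 1 with the given $D$, and Assumption 2 on the horizons stated.

1. The first model is autonomous. For all sufficiently large $N$, $L_\Gamma$ has a nondegenerate spurious local minimizer with $x_0=x_0^\star$ and $0<|\theta-\theta^\star|\le K/N$.
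2. The second model is periodic in $k$, with some period $m$, after the first $n_x$ steps. For $N=n_x+mn$, $n\ge1$, its simulation error is a positive definite quadratic form in $(\theta-\theta^\star,x_0-x_0^\star)$. There is $\theta_0>0$, independent of $n$, such that for each integer $1\le j\le\theta_0n/2$, $L_\Gamma$ has at least $\binom nj$ nondegenerate spurious local minimizers with $x_0=x_0^\star$ and $\theta=\theta^\star-2j/n$.

For either model and every $\varepsilon>0$, no PL inequality holds on $\mathcal C_\varepsilon$ at sufficiently large such horizons.

*Proof.* See Appendix B.4. ∎

Theorems 1 and 2 answer (Q1) whenever $P_\star\ne R_\star$. In part 2, single shooting is a linear least-squares problem, so every spurious minimizer is introduced by lifting.

**Remark 1 (Scope of the threshold).** The threshold is sharp for the class defined by Assumptions 1 and 2. An individual model with a supercritical bound may still have a benign loss, as a model affine in $(x,\theta)$ does. Theorem 2 shows that a guarantee for such a model must use structure beyond these assumptions.

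### 5.3 Failure of continuation

We finally turn to (Q2). Given $0<\gamma_\star\le\bar\gamma$, a *two-phase run* takes finitely many gradient steps on $L_0$. It then takes gradient steps on $L_\gamma$, with nonincreasing weights in $[\gamma_\star,\bar\gamma]$ that eventually equal $\gamma_\star$. Each step has size $\eta\le1/12$ and satisfies, for the current loss $L$, the test used in [1]:

$$
L(w^+)\le L(w)-\tfrac\eta2\|\nabla L(w)\|^2 . \tag{8}
$$

The steps, weights and stage lengths may otherwise be chosen adaptively.

**Theorem 3 (Failure from near the truth).** Let $n_x=2$, $C=[\,0\ \ 1\,]$ and $D=\bar aI$, with $1/\sqrt2<\bar a<1$. There are $\bar\gamma>0$ and an eventually $m$-periodic model that, on noiseless records of length $N=2+mn$, satisfies Assumptions 1 and 2, has a positive definite quadratic simulation error, and has the following property.

Fix $\gamma_\star\in(0,\bar\gamma]$ and any sufficiently small $\varsigma>0$. Start at the true parameter and initial state, and add independent $\mathcal N(0,\varsigma^2)$ variables to the coordinates of $(z^\star,d^\star)$. There is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$, every stationary point of $L_{\gamma_\star}$ at which any two-phase run accumulates satisfies

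$$
|\theta-\theta^\star|\ge c .
$$

*Proof.* See Appendix B.5. ∎

The constant $c$ depends on $\varsigma$ and can be very small, so the statement concerns long records. Its initialization also differs from the free-run starts used in most experiments of [1].

## 6 Examples

### 6.1 Values of the critical gain

Table 1 evaluates (3). Decreasing the weight enlarges the subcritical range when the whole state is measured and shrinks it otherwise.

**Table 1.** Critical gain $a_\star$ for $D=\bar aI$ and $\Gamma=\gamma I$.

| Measured coordinates | $\gamma\downarrow0$ | $\gamma=0.1$ | $\gamma=1$ | $\gamma\to\infty$ |
|---|---|---|---|---|
| some, but not all | 0.707 | 0.722 | 0.765 | 0.796 |
| all, $a_\star=\sqrt{2+1/\gamma}$ | $\infty$ | 3.464 | 1.732 | 1.414 |

### 6.2 A contracting model above the threshold

Let $C=[\,0\ \ 1\,]$, $\beta=0.05$, $\theta^\star=0$ and $x_0^\star=0$. After two steps of $x\mapsto0.9(x_2,x_1)$, repeat the five maps

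$$
0,\quad(0.9x_1,0),\quad(0.9x_1,0),\quad(0.9x_1,0),\quad\big(0,\phi(0.9x_1)+\theta\big).
$$

This cell has $P=\lambda/(1+\lambda)$ and $R=\lambda/S$, where $S=\sum_{j=1}^40.9^{2j}\approx2.428$. Hence $1.096<2P/(P+R)<1.417$ for every $\gamma>0$, and we may take $\theta_0=0.08$ in (7). Each value $\theta=-2j/n$ with $1\le j\le n/25$ is therefore the parameter of a spurious minimizer at every scalar weight.

### 6.3 A chaotic model below the threshold

Consider the Hénon map $f(x,\theta)=(1-\theta\psi(x_1)+0.3x_2,\ x_1)$, with output $x_1$ and a bounded noiseless orbit. Here $\psi$ is smooth, compactly supported, and equal to $x_1^2$ on an interval containing the orbit's first coordinates. If $|\theta\psi'|\le M_1$ for $|\theta-\theta^\star|\le1$, Assumption 1 holds with

$$
D^\top D=\operatorname{diag}(2M_1^2+1,\ 0.18),\qquad a_{\rm h}=\sqrt{0.18}<1/\sqrt2 .
$$

Assumption 2 holds for $N\ge5$. The output terms of (2) control $\delta_{k,1}$ for $k\ge1$, and the second state equation then controls $\delta_{k,2}$ for $k\ge2$. The first equation consequently controls $\vartheta^2\sum_{k=2}^{N-1}y_k^4$. This sum is at least a constant times $N$, because $y_{k+1}=1-\theta^\star y_k^2+0.3y_{k-1}$ prevents three consecutive outputs from being small. The equations at $k=2$ and $k=1$ control the three remaining coordinates.

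Theorem 1 therefore applies for all small scalar weights, including on bounded chaotic orbits.

## 7 Conclusions

The fit loss of [1] satisfies a horizon-uniform PL inequality at every finite gain. For linear outputs and uniformly smooth, uniformly excited models, the penalized loss inherits this property on cylinders around the truth below a sharp threshold (Theorems 1 and 2). With small scalar weights, the critical hidden gain is $1/\sqrt2$. Matrix weights raise it to $1$, and no constant weight matrix raises it further (Proposition 2). Above the threshold, continuation can fail on a model for which single shooting is convex (Theorem 3).

Open directions are the critical case $P_\star=R_\star$, nonlinear outputs, and classes with a known linear part. The last would suit finely sampled continuous-time systems, whose one-step gain is close to one.

# Appendix

## A Notation

**Table 2.** Main symbols.

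| Symbol | Meaning | Defined in |
|---|---|---|
| $L_\Gamma$, $F$ | penalized loss and its minimum over $d$ | Section 2.1 |
| $W$, $\lambda$ | effective weight and its least eigenvalue | Section 2.1 |
| $D$, $M$, $\rho$ | gain, smoothness and excitation bounds | Section 2.2 |
| $\Delta$, $\mathcal C_\varepsilon$ | deviation from the truth and cylinder | Section 2.2 |
| $P_\star$, $R_\star$ | Riccati limits | Lemma 1 |
| $a_\star$, $a_{\rm h}$ | critical and hidden gains | Section 3 |
| $\phi$, $R$, $P$, $H$ | fold and coefficients of a cell | Section 5.1 |

## B Proofs

### B.1 Proof of Proposition 2

*Part 1.* For $W=\lambda I$ and $s>0$,

$$
\frac{\mathcal R(\lambda s)}{\lambda s}=\min_{\|Dx\|=1}\Big\{\frac{\|x\|^2}{1+s}+\frac{\|Cx\|^2}{\lambda s}\Big\}. \tag{9}
$$

If $a_{\rm h}^2<1/2$, fix $s>1$ with $(1+s)a_{\rm h}^2<1$. As $\lambda\downarrow0$, the expression in braces increases at each $x$ to a limit greater than one. By compactness, the minimum exceeds one for small $\lambda$. Since also $\mathcal P\le\lambda$, Lemma 1 gives $P_\star<\lambda s<R_\star$.

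If $a_{\rm h}^2>1/2$, fix $s\in(0,1)$ with $(1+s)a_{\rm h}^2>1$. A maximizing direction in $\ker C$ makes (9) less than one, so $R_\star<\lambda s$. On the other hand, $P_\star\ge\mathcal P(0)=\lambda\|C\|^2/(\lambda+\|C\|^2)$, which exceeds $\lambda s$ for small $\lambda$.

*Part 2.* If $a_{\rm h}\ge1$, the choice $u=x\in\ker C$ gives $\mathcal R(\sigma)\le\sigma$ for all $\sigma>0$. Thus $R_\star=0<P_\star$.

If $a_{\rm h}<1$, let $\Pi$ be the orthogonal projector onto $\ker C$ and take $W=\frac12\Pi+\frac\sigma2(I-\Pi)$ with $\sigma\in(0,1)$. The choice $x=\Pi u$ gives $\mathcal P(\sigma)\le\sigma\max\{1/2,a_{\rm h}^2\}<\sigma$. Also,

$$
\frac{\mathcal R(\sigma)}\sigma\ge\min_{\|Dx\|=1}\Big\{\frac{\|\Pi x\|^2}{1+2\sigma}+\frac{\|Cx\|^2}\sigma\Big\}.
$$

By the same compactness argument, this exceeds one for small $\sigma$. ∎

### B.2 Proof of Theorem 1

Fix $\sigma\in(P_\star,R_\star)$ and the corresponding $\tau$ of Lemma 2. All constants below depend only on $D$, $M$, $\rho$, $\tau$, $\|W\|/\lambda$ and $\sigma/\lambda$. Let $w\in\mathcal C_\varepsilon$, with $\varepsilon\le1$ to be chosen, and let $A_k,B_k$ be the Jacobians of $f_k$ at $(z_{k-1},\theta)$.

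*Step 1: a pointwise bound on the states.* Set

$$
\pi_k=Wr_k/\sigma,\qquad \pi_{N+1}=0,\qquad u_k=\delta_k-r_k,\qquad g_k=\nabla_{z_k}F/(2\sigma).
$$

Differentiating $F$ gives $\pi_k+C^\top C\delta_k/\sigma=A_{k+1}^\top\pi_{k+1}+g_k$, where the first term on the right is zero for $k=N$. Thus Lemma 2 applies with $x=\delta_k$, $u=u_k$ and $p=p_k:=D^{-\top}(A_{k+1}^\top\pi_{k+1}+g_k)$.

We have $u_k=f_k(z_{k-1},\theta)-f_k(z_{k-1}^\star,\theta^\star)-d_k^\star$ and $\|A_kD^{-1}\|\le1$. Assumption 1 therefore gives

$$
\|u_k\|\le\|D\delta_{k-1}\|+M\varepsilon+\|d_k^\star\|,\qquad
\|p_k\|\le\|\pi_{k+1}\|+\|D^{-1}\|\,\|g_k\|.
$$

Put $e_k=\|\pi_k\|^2+\|D\delta_k\|^2$ and $\iota_k=\|d_k^\star\|^2+\|g_k\|^2$. Lemma 2 and the inequality $(\tau a+b)^2\le\tau a^2+b^2/(1-\tau)$ yield

$$
e_k\le\tau\big(\|D\delta_{k-1}\|^2+\|\pi_{k+1}\|^2\big)+K(\varepsilon^2+\iota_k).
$$

Fix $j\in\{1,\dots,N\}$, multiply by $\omega^{|k-j|}$ with $\omega=\sqrt\tau$, and sum over $k$. Shifting an index by one changes the weight by at most a factor $1/\omega$, so

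$$
(1-\omega)\sum_{k=1}^N\omega^{|k-j|}e_k\le\|D\delta_0\|^2+K\sum_{k=1}^N\omega^{|k-j|}(\varepsilon^2+\iota_k).
$$

Hence $\|\delta_j\|^2\le K\big(\varepsilon^2+\sum_k\omega^{|k-j|}\iota_k\big)$, and this also holds for $j=0$. With $t_k=\|(\delta_{k-1},\vartheta)\|$, we obtain a constant $K_1$ and numbers $\zeta_k\ge0$ such that

$$
t_k^2\le K_1\varepsilon^2+\zeta_k,\qquad \sum_k\zeta_k\le K\big(\|d^\star\|^2+\|g\|^2\big).
$$

For each $k$, either $t_k^2\le2K_1\varepsilon^2$ or $t_k^2\le2\zeta_k$. Since $\sum_kt_k^2\le\|\Delta\|_N^2$, it follows that

$$
\Xi:=\sum_{k=1}^Nt_k^2\min\{t_k^2,4\}\le2K_1\varepsilon^2\|\Delta\|_N^2+K\big(\|d^\star\|^2+\|g\|^2\big). \tag{10}
$$

*Step 2: comparison with the linearization.* Let

$$
l_k=\delta_k-A_k\delta_{k-1}-B_k\vartheta,\qquad l_k^\star=\delta_k-A_k^\star\delta_{k-1}-B_k^\star\vartheta .
$$

Along the segment from $(z_{k-1}^\star,\theta^\star)$ to $(z_{k-1},\theta)$, the Jacobian varies by at most $M\min\{t_k,2\}$. Therefore

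$$
\|l-l^\star\|^2\le M^2\Xi,\qquad \|r-l\|^2\le2M^2\Xi+2\|d^\star\|^2 .
$$

Differentiating $F$ in the direction $\Delta$ and polarizing gives the identity

$$
\langle\nabla F,\Delta\rangle=F+\sum_k\big(\|l_k\|_W^2+\|C\delta_k\|^2\big)-\sum_k\|r_k-l_k\|_W^2 .
$$

Since $\lambda<1$ and $\|l\|^2\ge\frac12\|l^\star\|^2-\|l-l^\star\|^2$, Assumption 2 bounds the middle sum below by $\frac12\lambda\rho\|\Delta\|_N^2-\lambda M^2\Xi$. Thus

$$
F+\tfrac12\lambda\rho\|\Delta\|_N^2\le\langle\nabla F,\Delta\rangle+\|W\|\big(3M^2\Xi+2\|d^\star\|^2\big).
$$

Choose $\varepsilon$ so that $6\|W\|M^2K_1\varepsilon^2\le\lambda\rho/4$. Then (10) gives

$$
F+\tfrac14\lambda\rho\|\Delta\|_N^2\le\langle\nabla F,\Delta\rangle+K\lambda\big(\|d^\star\|^2+\|g\|^2\big). \tag{11}
$$

*Step 3: return to $L_\Gamma$.* Let $G=\|\nabla L_\Gamma(w)+\nu\|$. The vector $\nu$ is supported on the $(\theta,x_0)$ block, and $\langle\nu,\Delta\rangle\ge0$ because $w^\star\in\mathcal C_\varepsilon$. By (1),

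$$
\nabla F=\nabla_{(\theta,x_0,z)}L_\Gamma+(\partial\hat d)^\top\nabla_dL_\Gamma,\qquad L_\Gamma-F\le\tfrac14\|\nabla_dL_\Gamma\|^2\le\tfrac14G^2 .
$$

Every direction $\Delta'$ satisfies $\|\partial\hat d\,\Delta'\|\le(1+M)\|\Delta'\|_N$, and hence

$$
|\langle\nabla F+\nu,\Delta'\rangle|\le(2+M)\,G\,\|\Delta'\|_N .
$$

Directions supported on $z$ give $\|g\|\le KG/\lambda$. The direction $\Delta$ gives

$$
\langle\nabla F,\Delta\rangle\le\tfrac18\lambda\rho\|\Delta\|_N^2+KG^2/\lambda .
$$

Substituting these bounds in (11) and adding $L_\Gamma-F$ proves (5).

*Step 4: uniformity in the weight.* If $a_{\rm h}<1/\sqrt2$ and $W=\lambda I$, take $\sigma=\lambda s$ with the fixed $s>1$ of Appendix B.1. As $\lambda$ decreases, $E/\sigma$ does not decrease, so by (4) $\lambda_{\max}(Y)$ does not increase. The choice $x'=0$ in (4) gives $Y\succeq-I/s$. One $\tau<1$ therefore serves for all small $\lambda$. The ratios $\|W\|/\lambda=1$ and $\sigma/\lambda=s$ are also fixed, so all constants are uniform. ∎

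### B.3 Proof of Lemma 3

*Before the fold.* We choose the vectors so that the first $j\le\ell$ terms of the cost, subject to $\langle b_j,Dz_j\rangle=t$, have minimum $R_jt^2$.

Let $(\hat x_j,\hat u_j)$ attain the minimum defining $R_j$, with $\hat u_1=0$. Set $b_j=D\hat x_j$, which is a unit vector. For $j\ge2$, choose a unit vector $v_j$ with $\hat u_j=\|\hat u_j\|v_j$.

For $j=1$, the constraint gives $E(x,0)\ge R_1\|Dx\|^2\ge R_1t^2$, with equality at $x=t\hat x_1$. For $j\ge2$, by induction, the quantity to be minimized over $x$ and $t'$ is

$$
E(x,v_jt')+R_{j-1}t'^2\ge R_j\|Dx\|^2\ge R_jt^2 .
$$

Equality holds at $x=t\hat x_j$ and $t'=t\|\hat u_j\|$. Hence $R=R_\ell$.

*After the fold.* We proceed backward from $j=2\ell$ to $j=\ell+1$, writing $i=2\ell-j$. The claim is that, when the prediction entering step $j$ is $v_js$, the terms $j,\dots,2\ell$ have minimum $P_{i+1}s^2$.

Let $v_j$ attain the maximum in $\mathcal P(P_i)$, and let $\hat x_j$ be the corresponding inner minimizer. Choose a unit vector $b_j$ with $D\hat x_j=\|D\hat x_j\|b_j$. By induction and homogeneity, the required minimum is $s^2$ times that of

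$$
x\mapsto E(x,v_j)+P_i\langle b_j,Dx\rangle^2 .
$$

At $\hat x_j$, this convex function has the same value and gradient as $E(x,v_j)+P_i\|Dx\|^2$, namely $P_{i+1}$ and zero. Its minimum is therefore $P_{i+1}$. Hence $P=P_\ell$. ∎

### B.4 Proof of Theorem 2

By Lemmas 1 and 3, there is a cell with $0<R<P$. Let $m$ be its length, and fix $\beta$ and $\theta_0$ as after (7).

Let $U$ cyclically permute an orthonormal basis that contains a normalized nonzero row of $C$. The *preamble* consists of $n_x$ steps of $x\mapsto\sigma_{\min}(D)Ux$. It obeys the gain bound, and its outputs determine $x_0$. On the zero record, its cost is thus a positive definite quadratic form in $(z_0,\dots,z_{n_x})$.

*Part 2.* Follow the preamble by $n$ copies of the cell, and set $\theta^\star=0$ and $x_0^\star=0$. The record is zero, and Assumption 1 holds. Since $h_1\equiv0$, the preamble and the cells interact only through $\theta$.

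The left side of (2) is the sum of a positive definite form in the preamble states and $n$ copies of one form in $\vartheta$ and the states of a cell. The latter form is also positive definite. Indeed, if it vanishes, so does the cost of the cell with $\phi(t)=t$. Then (7) gives $\vartheta=0$, and the states vanish recursively. Since $n\ge N/(n_x+m)$, Assumption 2 follows.

In a free run, every cell has $t=0$, so its outputs are linear in $\theta$. They are not all zero for $\theta\ne0$, because the cost of the cell is at least $P\theta^2$. The preamble outputs are linear and injective in $x_0$. Hence $L_{\rm sim}$ is a positive definite quadratic form.

Now assign $j$ cells to the falling branch and the others to the rising branch. On the corresponding open set, $F$ agrees with a quadratic that is strictly convex in the states. By (7), the minimum of this quadratic over the states is

$$
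H\big[(n-j)\theta^2+j(2+\theta)^2\big].
$$

The quadratic is therefore strictly convex in all its variables, and its minimizer has $x_0=0$ and $\theta=-2j/n$. If $1\le j\le\theta_0n/2$, this minimizer belongs to the open set and has positive loss. The $\binom nj$ assignments give disjoint open sets, and so distinct minimizers.

*Part 1.* Relabel the preamble followed by one cell as $h_1,\dots,h_T$. For $k>T$, put $h_k(x,\theta)=\theta v$, where $v$ is a unit vector with $Cv\ne0$. Each such step contributes the positive definite form $\|\delta_k-\vartheta v\|^2+\|C\delta_k\|^2$ to (2). This time-varying model, with zero truth, therefore satisfies Assumption 2 for $N\ge T$.

Let $H'=\min_xE(x,v)>0$. With the cell on its falling branch, the loss minimized over the states is $H(2+\theta)^2+(N-T)H'\theta^2$. As in part 2, for large $N$ there is a nondegenerate spurious minimizer with $x_0=0$ and

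$$
\theta=-\frac{2H}{H+(N-T)H'} .
$$

Its states are given by finitely many affine functions of $\theta$. They thus lie in an open ball $\mathcal B$, centered at zero and independent of $N$.

It remains to remove the dependence on time. We place the successive maps at widely separated points of the state space. Choose a smooth, eventually constant function $s$ with $0\le s'\le1$ and $s(t)=t$ on a sufficiently long interval starting at zero. Then

$$
\varpi(x)=x\,\frac{s(\|Dx\|)}{\|Dx\|},\qquad\varpi(0)=0,
$$

is smooth, bounded and equal to the identity on $\mathcal B$. In the coordinates $Dx$, its Jacobian has eigenvalues $s'(t)$ and $s(t)/t$ at $t=\|Dx\|$, and it is symmetric. Hence $\|D\,\partial\varpi(x)D^{-1}\|\le1$, and $\|\partial\varpi(x)\|=O(1/\|x\|)$ at infinity.

Let $\chi:\mathbb R^{n_x}\to[0,1]$ be smooth, equal to one on the unit ball and to zero outside the ball of radius two. For $\Lambda>3$, set

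$$
\Lambda_k=\Lambda^{T+1-k},\qquad z_k^\star=4\Lambda_kv\ \ (0\le k<T),\qquad z_k^\star=0\ \ (k\ge T),
$$

and define

$$
f(x,\theta)=\sum_{k=0}^T\chi\Big(\frac{x-z_k^\star}{\Lambda_k}\Big)\Big[z_{k+1}^\star+h_{k+1}\big(\varpi(x-z_k^\star),\theta\big)\Big].
$$

The summands have disjoint supports. Where $\|x-z_k^\star\|\le\Lambda_k$, the gain bound follows from those of $h_{k+1}$ and $\varpi$. Where $\Lambda_k\le\|x-z_k^\star\|\le2\Lambda_k$ and $|\theta|\le1$,

$$
\|\partial_xf\|\le K\,\frac{\|z_{k+1}^\star\|+1}{\Lambda_k}\le\frac{5K}\Lambda ,
$$

with $K$ independent of $\Lambda$. Fix $\Lambda$ so large that this is at most $\sigma_{\min}(D)$ and that $\mathcal B$ has radius below $\Lambda$. The map $f$ is smooth, compactly supported in $x$ and affine in $\theta$, so Assumption 1 holds.

The sequence $z^\star$ is the orbit of $x_0^\star=z_0^\star$ at $\theta^\star=0$. Whenever all deviations $\delta_k$ lie in $\mathcal B$, the residuals of this autonomous model equal those of the time-varying model at $(\theta,\delta)$. Both Assumption 2 and the spurious minimizer therefore carry over.

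In both parts, the minimizers with one falling cell lie in any given $\mathcal C_\varepsilon$ for large $N$. They have zero gradient and positive loss, which rules out a PL inequality. ∎

### B.5 Proof of Theorem 3

Since $\bar a^2>1/2$, we can choose $\ell$ with $S=\sum_{j=1}^\ell\bar a^{2j}>1$. Use the cell of length $m=\ell+1$ with $v_j=b_j=(1,0)$ for $j\le\ell$ and $v_{\ell+1}=(0,1)$. The fold argument is $t=\sum_{j\le\ell}\bar a^{\ell+1-j}r_{j,1}$, so for a scalar weight

$$
R=\lambda/S,\qquad P=\lambda/(1+\lambda).
$$

Choose $\beta$ so that $\bar t=2S/(1+S)$ lies on the falling branch. Build the eventually periodic model as in Appendix B.4. The arguments given there establish Assumptions 1 and 2 and the claim about $L_{\rm sim}$.

*Step 1: a trap for all small weights.* Let $\xi$ collect the states and corrections of one cell, and let $\Pi_d$ project onto its corrections. With $\phi(t)=2-t$ and $\theta=0$, let $\bar\xi$ be the exact fit with least correction norm. At a given $t$, the least squared norm is $t^2/S+(2-t)^2$. Hence $\bar\xi$ has $t=\bar t$.

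On the falling branch, the fit residual of the cell has the form $J(\xi-\bar\xi)-\theta e$, with $\|e\|=1$ and $\|J\|^2\le(1+\bar a)^2+2\le6$. Optimality of $\bar\xi$ gives $\Pi_d\bar\xi\perp\ker J$. A vector of $\ker J$ with zero corrections has zero states, so

$$
\rho_0=\min\{\|\Pi_d\xi\|^2:\xi\in\ker J,\ \|\xi\|=1\}\in(0,1].
$$

Write $\xi-\bar\xi=\xi_0+\xi_1$ with $\xi_0\in\ker J$ and $\xi_1\perp\ker J$. Fix $\varrho>0$ so small that

$$
\mathcal T=\{\xi:\|\xi_0\|\le\varrho,\ \|\xi_1\|\le\rho_0\varrho\}
$$

lies on the falling branch. On $\mathcal T$, a gradient step at weight $\gamma\in[0,1]$ is

$$
\xi^+=\xi-2\eta J^\top(J\xi_1-\theta e)-2\eta\gamma\Pi_d\xi .
$$

Let $s_0$ be the least positive singular value of $J$. Projecting this update and using $\eta\le1/12$ gives

$$
\begin{aligned}
\|\xi_0^+\|&\le(1-2\eta\gamma\rho_0)\varrho+2\eta\gamma\rho_0\varrho=\varrho,\\
\|\xi_1^+\|&\le(1-2\eta s_0^2)\rho_0\varrho+2\eta\big(3|\theta|+\gamma(\|\bar\xi\|+2\varrho)\big).
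\end{aligned}
$$

There are consequently $\theta_1>0$ and $\bar\gamma\in(0,1]$ such that $\mathcal T$ is invariant under every step with $|\theta|\le\theta_1$ and $0\le\gamma\le\bar\gamma$.

*Step 2: the parameter stays small.* The start contains $4N$ independent Gaussian coordinates. Except with probability exponentially small in $n$, we have $\|w^0-w^\star\|^2\le8N\varsigma^2$. On this event, $L_0(w^0)+\|d^0\|^2\le K\varsigma^2n$.

Theorem 1 of [1] states that, for an output Jacobian of full row rank with least singular value at least one and state Jacobians of norm at most one,

$$
\tfrac12\|\nabla L_0\|^2\ge\tfrac15L_0 .
$$

Its proof uses only these bounds on the one-step Jacobians, so it applies to the present time-varying model on the whole space. Together with (8), it gives

$$
\sqrt{L_0(w)}-\sqrt{L_0(w^+)}\ge\tfrac14\sqrt{2/5}\,\|w^+-w\| .
$$

The fit phase thus has path length at most $K\varsigma\sqrt n$, and $L_{\bar\gamma}\le K\varsigma^2n$ throughout it. In the second phase, neither a step nor a reduction of the weight increases the current loss. Hence $L_{\gamma_\star}\le K\varsigma^2n$ at every iterate of every run.

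Evaluate $R$, $P$ and $H$ at the weight $\gamma_\star$. Since $|\phi(t)|\le|t|$, expression (6) is at least $H\theta^2$, and so $L_{\gamma_\star}\ge nH\theta^2$. For sufficiently small $\varsigma$, independently of $n$, every iterate therefore has $|\theta|\le\theta_1$.

*Step 3: trapped cells bias the parameter.* The set $\mathcal T$ has nonempty interior. The cells thus start in $\mathcal T$ independently, each with a probability $p_0>0$ that does not depend on $n$. By Hoeffding's inequality, at least $p_0n/2$ of them do so, except with probability at most $e^{-p_0^2n/2}$. By Steps 1 and 2, these cells lie in the closed set $\mathcal T$ at every accumulation point of every run.

Suppose that such a point is stationary for $L_{\gamma_\star}$. Each cell then minimizes its cost at fixed $(\theta,t_j)$, and $(\theta,t_1,\dots,t_n)$ is stationary for the sum of the expressions (6). Stationarity in $\theta$ reads

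$$
\sum_{j=1}^n\big(\phi(t_j)+\theta\big)=0 .
$$

Every summand is at least $-|\theta|$. For $t_j\ge0$, this follows from $\phi(t_j)\ge0$. For $t_j<0$, stationarity in $t_j$ makes the summand equal to $R\theta/(R+P)$. A trapped cell contributes at least $2\beta-|\theta|$. Summing gives $|\theta|\ge\beta p_0$.

Taking $c\le\beta p_0$ small enough to absorb the two exceptional probabilities completes the proof. ∎

## References

[1] C. Donati and C. Lagoa. Overparameterized simulation-error minimization for nonlinear system identification: Horizon-uniform landscape and identifiability. arXiv preprint, November 2026.

[2] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, and L. A. Aguirre. On the smoothness of nonlinear system identification. *Automatica*, 121, 2020.

[3] H. G. Bock and K. J. Plitt. A multiple shooting algorithm for direct solution of optimal control problems. In *Proc. 9th IFAC World Congress*, 1984.

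[4] K. J. H. Law, A. M. Stuart, and K. C. Zygalakis. *Data Assimilation: A Mathematical Introduction*. Springer, 2015.

[5] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

[6] N. Whiteley, M. W. Jones, and A. P. F. Domanski. The Viterbi process, decay-convexity and parallelized maximum a-posteriori estimation. arXiv:1810.04115, 2018.

[7] G. Cox. (Non)uniqueness of critical points in variational data assimilation. arXiv:1310.0707, 2013.

[8] J. Bröcker. Existence and uniqueness for four-dimensional variational data assimilation in discrete time. *SIAM Journal on Applied Dynamical Systems*, 16, 2017.

[9] J. Ye, N. Kadakia, P. J. Rozdeba, H. D. I. Abarbanel, and J. C. Quinn. Improved variational methods in statistical data assimilation. *Nonlinear Processes in Geophysics*, 22, 2015.

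[10] J. C. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D*, 129, 1982.

[11] J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39, 1994.

[12] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *Proc. ECML PKDD*, 2016.
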